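# A Square-Root Law for Distributed Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of rounds needed in the LOCAL model to sample from a Gibbs distribution whose Glauber dynamics mixes in $Tn$ steps, on a graph with $n$ vertices and maximum degree $\Delta$. Earlier general reductions simulate the sequential chain, and their cost is linear in $T$. We present a distributed block dynamics that is reversible with respect to the Gibbs distribution and converges in $\widetilde O(\sqrt{\Delta T})$ rounds. The only further hypothesis is an inverse polynomial lower bound on nonzero marginals. Nothing is assumed about mixing under boundary conditions. The bound is tight in both $\Delta$ and $T$ up to logarithmic factors, so even $O(n\log n)$ mixing does not imply a fast distributed sampler. In contrast, we show that path coupling for a local chain yields an $O(\log n)$-round sampler at every degree, which answers a question of Carlson, Frishberg, and Vigoda. This holds for Hamming distance, and for any equivalent metric when the chain is reversible and contracts under all pinnings.

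## 1 Introduction

This paper asks how quickly a network can sample from a graphical model that is easy to sample sequentially. We work in Linial's LOCAL model [Lin92]. The graph $G=(V,E)$ of the model is also the communication network, and the cost of an algorithm is its number of synchronous rounds. Message sizes and local computation are unrestricted. At the end every vertex outputs a spin, and the joint law of the outputs should be close to the Gibbs distribution $\mu$.

The basic sequential sampler is the Glauber dynamics, which repeatedly resamples the spin of a random vertex given all other spins. We write its mixing time as $Tn$, so that $T$ counts updates per vertex.

In the distributed setting, a direct simulation of $Tn$ steps takes $O(\Delta T+\log n)$ rounds, and much work has gone into removing the factor $\Delta$. Feng, Sun, and Yin [FSY17], Fischer and Ghaffari [FG18], and Feng, Hayes, and Yin [FHY18] designed distributed single-site chains that converge in $O(\log n)$ rounds under Dobrushin-type conditions. Later, Feng, Hayes, and Yin [FHY21] and Liu and Yin [LY22] simulated single-site chains in $O(T+\log n)$ parallel rounds when the total influence of a vertex is bounded. These simulations remain linear in $T$. By a different route, Feng and Yin [FY18] obtained $O(\log^3 n)$ rounds from strong spatial mixing, which is a hypothesis about all boundary conditions.

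Carlson, Frishberg, and Vigoda [CFV23] went beyond single-site updates by parallelizing the flip dynamics for colorings [Vig00]. Their chain mixes in $O(\log n)$ rounds, but it need not preserve the uniform distribution. They raised two general questions. Does an efficient sequential sampler always give an efficient distributed one? And does path coupling for a local chain always give an $O(\log n)$-round sampler?

We give a tight quantitative answer to the first question. Suppose that all nonzero conditional marginals are at least $1/\mathrm{poly}(n)$. Then
$$\widetilde O\big(\sqrt{\Delta T}\big)$$
rounds suffice (Theorem 2.3), where $\widetilde O$ hides powers of $\log n$. This is the square root of the cost of direct simulation. On bounded-degree graphs, the same bound holds for the flip dynamics and for every other chain built from local updates that preserve $\mu$. A family of two-spin models gives a matching lower bound (Theorem 2.4). Some of these models mix in $O(n\log n)$ steps and still require $\Omega(n^{1/3})$ rounds.

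For the second question the answer is positive (Theorem 6.1). Path coupling in Hamming distance gives an $O(\log n)$-round sampler, with constants independent of the degree and the number of spins. The same is true for metrics equivalent to Hamming distance, provided the chain is reversible and the condition holds under all pinnings.

### 1.1 Motivation

A reduction that uses only the mixing time applies however that mixing time was proved, including where exponential decay of correlations is unavailable. For example, consider the zero-field Ising model at the tree uniqueness threshold. Chen, Chen, Yin, and Zhang [CCYZ24] proved mixing time $O(n^{2+2/(\Delta-2)}\log n)$. Simulating that many steps is slower than collecting the whole graph at one vertex. Our theorem turns the same bound into $\widetilde O(n^{1/2+1/(\Delta-2)})$ rounds for fixed $\Delta$, which is sublinear for $\Delta\ge5$.

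The reduction also sharpens the relation between mixing in time and in space. The usual disagreement-propagation argument [DSVW04] shows that boundary conditions are forgotten at a distance linear in $T$. We show that distance $\widetilde O(\sqrt{\Delta T})$ is enough (Corollary 3.8).

### 1.2 Technical Contribution

The algorithm draws a random partition into clusters of radius $\widetilde O(\sqrt{\Delta T})$, following Linial and Saks [LS93], and resamples the interior of each cluster. The sequential chain appears only in the analysis. Our main task is to show that one such step removes a constant fraction of the relative entropy.

Inequalities of this kind are called block factorizations of entropy. They are usually derived from spatial mixing or spectral independence under all boundary conditions [CP21, BCC+22]. We have no such information. Indeed, the dynamics inside a cluster may be very slow once its boundary is fixed.

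Instead we run the sequential chain and follow the entropy stored inside a set $S$. Updates inside $S$ dissipate this entropy, and distant updates do not increase it. Only boundary updates can bring entropy in. If little enters during time $T$, then most of what was dissipated inside $S$ was there at the start, and a block update would have removed it at once.

We bound the inflow at a boundary vertex by the geometric mean of its dissipation and the entropy gained by adding it to $S$. The difficulty is that these gains, summed over the boundary, can far exceed the total entropy. A parity constraint, for instance, is counted once for every vertex it involves. We therefore let $S$ grow at random, so that the gains become the expected jumps of a monotone process and their sum telescopes. A boundary vertex joins at a rate that starts at order $1/\Delta$ and increases exponentially. This keeps the speed of growth bounded and costs exactly a factor $\sqrt\Delta$.

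There are two precedents. Square-root gains are known in $L^2$, from the Carne–Varopoulos bound [Car85] and from work on frustration-free Hamiltonians [GH16, AAV16]. Those results concern kernels, correlations, and spectral gaps, and a constant spectral gap does not give $O(\log n)$ mixing from a worst-case start. Bounding a boundary flux of entropy by the square root of entropy production goes back to Holley and Stroock [HS77]. Their bound involves the size of the boundary. The random growth replaces that size by the entropy itself.

Our algorithms use the unbounded messages and computation of the LOCAL model. We leave open whether polynomial local computation suffices, and whether $\Delta$ can be replaced by the total influence of a vertex.

## 2 Distributed Block Dynamics

### 2.1 Preliminaries

Let $G=(V,E)$ be connected, with $n\ge2$ vertices. Write $\mathrm{Ball}(v,r)$ for the set of vertices within distance $r$ of $v$, and $N[A]$ for $A$ together with its neighbors. For a finite spin set $Q$, a *Gibbs distribution* on $Q^V$ has the form
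$$\mu(x)\propto\prod_C\psi_C(x_C),$$
where $C$ ranges over cliques of $G$ and $\psi_C\ge0$. Let $\Omega$ be its support. It has the Markov property: the law of $x_S$ given $x_{V\setminus S}$ depends only on the spins in $N[S]\setminus S$, and is a product over the components of $G[S]$. Let $\Pi_S$ be the kernel on $\Omega$ that resamples $x_S$ from this law.

A *pinning* $\tau$ is a partial configuration of positive probability, and $\mu^\tau$ is the conditional distribution. Subscripts denote marginals. As in [CLV21], $\mu$ is *$b$-marginally bounded* if $\mu^\tau_v(a)\ge b$ whenever $\mu^\tau_v(a)>0$.

Each vertex starts with a unique identifier, private randomness, the factors containing it, and its spin in an arbitrary initial state $x_0\in\Omega$. It also knows the numerical parameters in the theorem being applied.

### 2.2 Markov Chains

The mixing time $T_{\rm mix}$ of a chain $P$ with stationary distribution $\mu$ is the least $t$ such that $\|P^t(x,\cdot)-\mu\|_{\rm TV}\le1/4$ for all $x\in\Omega$.

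**Definition 2.1.** A *local chain* of radius $\rho\ge1$ is a chain $P=\frac1n\sum_{v\in V}P_v$ on $\Omega$, together with nonempty sets $A_v,B_v$ satisfying $N[A_v]\subseteq B_v\subseteq\mathrm{Ball}(v,\rho)$, such that:

1. each $P_v$ is a Markov kernel with $\mu P_v=\mu$;
2. $P_v$ changes only spins in $A_v$;
3. the law of the new spins on $A_v$ depends only on the current spins on $B_v$.

Its *block size* is $s=\max_v|A_v|$ and its *degree* is $D=\max_v|\{u:A_u\cap B_v\neq\emptyset\}|$.

The Glauber dynamics has $P_v=\Pi_{\{v\}}$, with $\rho=s=1$ and $D=\Delta+1$. For the flip dynamics on a bounded-degree graph, all three parameters are constants. Reversibility is not required.

### 2.3 Algorithm Description

Suppose that $\mu$ is $b$-marginally bounded and has a local chain with $T_{\rm mix}\le Tn$, where $T\ge1$. Set
$$K=2+s\log(1/b),\qquad R=64\sqrt{DKT},\qquad k=\lceil\log_2(64ne^R)\rceil,$$
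$$w=2\rho k,\qquad r=\lceil8(w+1)\log(4n)\rceil.$$
One step of the chain $\mathcal{MC}_{\rm block}$ is as follows.

1. Each vertex $u$ draws an exponential random variable $Z_u$ of mean $8(w+1)$, and claims all vertices within distance $\min\{Z_u,r\}$.
2. Each vertex takes as its *leader* the vertex of smallest identifier that claims it.
3. Let $S$ be the set of vertices that have the same leader as all of their neighbors.
4. Each leader $u$ resamples the set $S^u=\{v\in S:v\text{ has leader }u\}$ from $\mu$, given the spins outside $S^u$.

**Lemma 2.2.** *The chain $\mathcal{MC}_{\rm block}$ is reversible with respect to $\mu$, and each step takes $O(r)$ rounds. Moreover,*
$$\Pr\big(\mathrm{Ball}(v,w)\subseteq S\big)\ge\tfrac12\qquad\text{for all }v\in V.\tag{1}$$

*Proof.* Distinct sets $S^u$ are disjoint and have no edges between them, so step 4 applies $\Pi_S$. Since $S$ is independent of the current state, the transition matrix is an average of the reversible kernels $\Pi_S$. A leader needs only information within distance $r+1$, which gives the bound on rounds.

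For (1), first ignore the truncation at $r$. Let $u$ be the vertex of smallest identifier with $Z_u\ge\mathrm{dist}(u,v)-(w+1)$. No vertex of smaller identifier claims any part of $\mathrm{Ball}(v,w+1)$. By memorylessness, $u$ claims this whole ball with probability at least $e^{-1/4}\ge3/4$, and then $\mathrm{Ball}(v,w)\subseteq S$. Finally, the probability that some $Z_u$ exceeds $r$ is at most $1/4$. ∎

Our main result is the following.

**Theorem 2.3.** *Let $\mu$ be a $b$-marginally bounded Gibbs distribution that has a local chain with $T_{\rm mix}\le Tn$, where $T\ge1$. For $0<\varepsilon<1$ and any initial state, $\mathcal{MC}_{\rm block}$ is within total variation distance $\varepsilon$ of $\mu$ after $\lceil64\log(nK/\varepsilon^2)\rceil$ steps. The total number of rounds is*
$$O\Big(\rho\,\big(\sqrt{DKT}+\log n\big)\,\log n\,\log(nK/\varepsilon)\Big).$$
*For the Glauber dynamics with $b,\varepsilon\ge1/\mathrm{poly}(n)$, this is $\widetilde O(\sqrt{\Delta T})$.*

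The dependence on $\Delta$ and $T$ is optimal up to logarithmic factors.

**Theorem 2.4.** *For all integers $m\ge2$ and $\ell\ge\sqrt m$ there is a two-spin Gibbs distribution with $n=4m\ell$, $\Delta\le12m$, and $b\ge1/(1+100\ell^2)$, with the following properties.*

1. *Its Glauber dynamics has $T_{\rm mix}\le Tn$, where $T=O((\ell^2/m)\log n)$.*
2. *Sampling within total variation distance $1/4$ requires at least $(\ell-1)/2=\Omega(\sqrt{\Delta T/\log n})$ rounds, even if every vertex knows the entire instance.*

Taking $m=\ell^2$ gives mixing time $O(n\log n)$ and a lower bound of $\Omega(n^{1/3})$ rounds. These examples use factors on large cliques.

**Remark 2.5.** The factor $\sqrt{\log(1/b)}$ is also needed. On a path, take spins $1\ge x_1\ge\dots\ge x_n\ge0$ in $\{0,1\}$, with weight $4^{\sum_i x_i}$. The number of ones performs a biased walk, so $T=O(n)$, and $\log(1/b)=O(n)$. Here $x_n=1$ with probability at least $3/4$. If a factor at the first vertex forbids $x_1=1$, then $x_n=0$. Starting from all zeros, the last vertex needs $\Omega(n)$ rounds to distinguish the two instances.

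## 3 Analysis of Distributed Block Dynamics

In this section we prove Theorem 2.3, apart from one lemma that is proved in Section 4.

### 3.1 Relative Entropy

Write $\mathrm{KL}$ for relative entropy and $\mathrm{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2$. We use the chain rule, convexity, Pinsker's inequality, and the bound $\mathrm{Hel}(p,q)^2\le\mathrm{KL}(p\|q)$. We also use data processing in the following form.

**Theorem 3.1** ([CIR+93]). *If any two rows of a stochastic matrix $M$ are within total variation distance $\eta$, then $\mathrm{KL}(pM\|qM)\le\eta\,\mathrm{KL}(p\|q)$ for all distributions $p,q$.*

For a distribution $\nu$ on $\Omega$ and a set $S\subseteq V$, define
$$H(\nu)=\mathrm{KL}(\nu\|\mu),\qquad F_\nu(S)=H(\nu)-\mathrm{KL}(\nu_{V\setminus S}\|\mu_{V\setminus S}).$$
By the chain rule,
$$F_\nu(S)=H(\nu)-H(\nu\Pi_S)=\mathrm{KL}(\nu\|\nu\Pi_S).\tag{2}$$
Thus $F_\nu(S)$ is the entropy removed by resampling $S$. It is nondecreasing in $S$ and lies in $[0,H(\nu)]$.

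Let $\nu_t=\nu\exp\big(t\sum_v(P_v-I)\big)$ be the law of the local chain in continuous time.

**Lemma 3.2.** $H(\nu_{4T})\le\frac34H(\nu)$.

*Proof.* We have $\nu_{4T}=\mathbf E[\nu P^N]$, where $N$ is Poisson with mean $4Tn$. Chebyshev's inequality gives $\Pr(N<Tn)\le1/2$. For $N\ge Tn$ the rows of $P^N$ are within distance $1/2$ of each other, so $H(\nu P^N)\le H(\nu)/2$ by Theorem 3.1. For smaller $N$ we have $H(\nu P^N)\le H(\nu)$. Now use convexity. ∎

### 3.2 Overview

The core of the proof is a block factorization with an absolute constant.

**Theorem 3.3.** *Under the hypotheses of Theorem 2.3, every random set $S$ satisfying (1) has*
$$\mathbf E\,F_\nu(S)\ge\tfrac1{64}H(\nu)\qquad\text{for all distributions }\nu\text{ on }\Omega.$$

By continuity we may assume that $\nu$ is positive on $\Omega$, and then so is every $\nu_t$. Let $\partial_v$ denote the derivative of a function of $\nu$ in the direction $\nu P_v-\nu$. Along $\nu_t$ we have $\frac{d}{dt}=\sum_v\partial_v$. Define the *dissipation* and the *gain* at $v$ by
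$$d_v=-\partial_vH(\nu),\qquad\delta_v(S)=F_\nu(S\cup A_v)-F_\nu(S).$$

**Lemma 3.4.** *For all $v\in V$ and $S\subseteq V$ we have $d_v\ge0$, and:*

- *(a) if $A_v\subseteq S$, then $\partial_vF_\nu(S)=-d_v$;*
- *(b) if $B_v\cap S=\emptyset$, then $\partial_vF_\nu(S)\le0$;*
- *(c) in every case, $\partial_vF_\nu(S)\le2\sqrt{K\,d_v\,\delta_v(S)}$.*

We prove this lemma in Section 4. To sum the bounds in (c), we use a growing family of sets. Its parameter $\theta$ is unrelated to the time $t$, and its law does not depend on $\nu$.

**Definition 3.5.** Let $h(a)=e^{a/2}/(4D)$. Give the vertices independent *delays* $\xi_v$ with hazard rate $h$, that is,
$$\Pr(\xi_v>a)=\exp\Big(-\int_0^ah\Big).$$
Fix a set $I_0\subseteq V$ of *seeds*, each of which is *active* from $\theta=0$. Let $S_\theta$ be the union of the sets $A_u$ over all $u$ active at $\theta$. A vertex $v\notin I_0$ is *exposed* at the first value $e_v$ with $S_{e_v}\cap B_v\ne\emptyset$, and becomes active at $e_v+\xi_v$. Its *waiting interval* is $W_v=[e_v,e_v+\xi_v)$. We set $W_v=\emptyset$ for seeds and for vertices that are never exposed.

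Case (a) of Lemma 3.4 applies to $S_\theta$ when $v$ is active, and case (b) applies before $v$ is exposed. Hence case (c) is needed only for $\theta\in W_v$.

**Lemma 3.6.** *For every set of seeds,*
$$\int_{W_v}\frac{d\theta}{h(\theta-e_v)}\le8D\quad\text{for all }v,\qquad\text{and}\qquad\mathbf E\sum_v\int_{W_v}h(\theta-e_v)\,\delta_v(S_\theta)\,d\theta\le H(\nu).$$

*Proof.* The first integral is at most $\int_0^\infty4De^{-a/2}\,da=8D$.

For the second bound, fix $v\notin I_0$ and condition on all the other delays. They determine $e_v$ and the process $S'_\theta$ in which $v$ never becomes active. This process agrees with $S_\theta$ until $v$ becomes active. The delay $\xi_v$ has density $h(a)\Pr(\xi_v>a)$, so almost surely no other vertex becomes active at the same moment. If $e_v<\infty$, the expected jump of $F_\nu(S_\theta)$ caused by $v$ is therefore
$$\int_0^\infty h(a)\Pr(\xi_v>a)\,\delta_v(S'_{e_v+a})\,da=\mathbf E_{\xi_v}\int_{W_v}h(\theta-e_v)\,\delta_v(S_\theta)\,d\theta.$$
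The function $\theta\mapsto F_\nu(S_\theta)$ is nondecreasing with values in $[0,H(\nu)]$, so its jumps sum to at most $H(\nu)$. ∎

The next lemma shows that the speed of growth does not depend on $D$.

**Lemma 3.7.** *With probability at least $63/64$, every vertex of $S_R$ is within distance $w$ of a seed.*

*Proof.* Call a sequence of distinct vertices $v_0,\dots,v_j$ *linked* if $A_{v_{i-1}}\cap B_{v_i}\neq\emptyset$ for all $1\le i\le j$. There are at most $nD^k$ linked sequences with $j=k$. Also,
$$\mathbf E\,e^{-\xi_v}\le\int_0^\infty h(a)e^{-a}\,da=\frac1{2D}.$$
By Markov's inequality, the probability that one of these sequences has $\xi_{v_1}+\dots+\xi_{v_k}\le R$ is at most $ne^R2^{-k}\le1/64$.

Suppose that none does, and let $v$ be active at $R$. Tracing exposures backwards gives a linked sequence from a seed $v_0$ to $v_j=v$ with $\xi_{v_1}+\dots+\xi_{v_j}\le R$. Hence $j<k$. Consecutive vertices in the sequence are within distance $2\rho$, so $A_v\subseteq\mathrm{Ball}(v_0,2\rho k)$. ∎

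### 3.3 Proof of Theorem 2.3

*Proof of Theorem 3.3.* Draw $S$, and run the growth process with independent delays from the seeds $I_0=\{v:\mathrm{Ball}(v,w)\subseteq S\}$. By (1), each vertex is a seed with probability at least $1/2$. Define
$$\Phi(\nu)=\frac1R\int_0^R\mathbf E\,F_\nu(S_\theta)\,d\theta.$$
Seeds are always active, so Lemma 3.4 gives
$$\sum_v\partial_v\Phi(\nu)\le-\frac12\sum_vd_v+\frac1R\,\mathbf E\sum_v\int_{W_v}2\sqrt{K\,d_v\,\delta_v(S_\theta)}\,d\theta.$$
By the AM–GM inequality,
$$2\sqrt{K\,d_v\,\delta_v(S_\theta)}\le\frac{R}{32D}\cdot\frac{d_v}{h(\theta-e_v)}+\frac{32DK}{R}\cdot h(\theta-e_v)\,\delta_v(S_\theta).$$
Applying Lemma 3.6 and using $R^2=4096\,DKT$, we obtain
$$\sum_v\partial_v\Phi(\nu)\le-\frac14\sum_vd_v+\frac{H(\nu)}{128T}.$$
This holds for every positive distribution, and in particular for $\nu_t$. Since $H(\nu_t)\le H(\nu)$, it follows that
$$\frac d{dt}\Phi(\nu_t)\le\frac14\,\frac d{dt}H(\nu_t)+\frac{H(\nu)}{128T}.$$
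Integrating over $[0,4T]$ and applying Lemma 3.2 yields
$$0\le\Phi(\nu_{4T})\le\Phi(\nu)-\frac{H(\nu)}{16}+\frac{H(\nu)}{32}.$$
By Lemma 3.7, $S_R\subseteq S$ with probability at least $63/64$. Therefore
$$\frac{H(\nu)}{32}\le\Phi(\nu)\le\mathbf E\,F_\nu(S_R)\le\mathbf E\,F_\nu(S)+\frac{H(\nu)}{64},$$
which proves the theorem. ∎

*Proof of Theorem 2.3.* One step of $\mathcal{MC}_{\rm block}$ maps $\nu$ to $\mathbf E[\nu\Pi_S]$. By convexity, (2), and Theorem 3.3,
$$H\big(\mathbf E[\nu\Pi_S]\big)\le H(\nu)-\mathbf E\,F_\nu(S)\le\tfrac{63}{64}H(\nu).$$
The initial entropy is $\log(1/\mu(x_0))\le n\log(1/b)\le nK$. After the stated number of steps it is at most $\varepsilon^2$, and Pinsker's inequality bounds the total variation distance by $\varepsilon$. By Lemma 2.2, each step takes $O(r)=O(\rho(R+\log n)\log n)$ rounds. ∎

**Corollary 3.8.** *Under the hypotheses of Theorem 2.3, let $t=\lceil64\log(nK/\varepsilon^2)\rceil$. If $\tau$ is a pinning of $\Lambda$ and $\mathrm{dist}(U,\Lambda)>(2r+1)t$, then $\|\mu^\tau_U-\mu_U\|_{\rm TV}\le\varepsilon$.*

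*Proof.* Start two chains from the same sample of $\mu^\tau$. The first is $\mathcal{MC}_{\rm block}$. The second uses the same partitions but resamples only the sets $S^u\setminus\Lambda$, so its law remains $\mu^\tau$. Use the same new spins on $S^u$ whenever $N[S^u]$ contains no disagreement and no vertex of $\Lambda$. Disagreements then advance from $\Lambda$ by at most $2r+1$ per step. After $t$ steps the chains agree on $U$, and the law of the first is within $\varepsilon$ of $\mu$. ∎

## 4 Entropy Analysis for a Single Update

We now prove Lemma 3.4. Write $\nu'=\nu P_v$. For any $U\subseteq V$,
$$\partial_v\,\mathrm{KL}(\nu_U\|\mu_U)=\sum(\nu'_U-\nu_U)\log\frac{\nu_U}{\mu_U}=\mathrm{KL}(\nu'_U\|\mu_U)-\mathrm{KL}(\nu_U\|\mu_U)-\mathrm{KL}(\nu'_U\|\nu_U).$$
Since $\mu P_v=\mu$, we have $H(\nu')\le H(\nu)$. Taking $U=V$ therefore gives
$$d_v=H(\nu)-H(\nu')+\mathrm{KL}(\nu'\|\nu)\ge\mathrm{KL}(\nu'\|\nu)\ge0.\tag{3}$$
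From now on let $U=V\setminus S$. Subtracting the identities for $V$ and $U$, and using $\mathrm{KL}(\nu'_U\|\nu_U)\le\mathrm{KL}(\nu'\|\nu)$, gives
$$\partial_vF_\nu(S)\le F_{\nu'}(S)-F_\nu(S).\tag{4}$$

### 4.1 A Lipschitz Bound

**Lemma 4.1.** *If distributions $p,p',\pi$ satisfy $p,p'\le\Gamma\pi$, then*
$$\Big|\sqrt{\mathrm{KL}(p\|\pi)}-\sqrt{\mathrm{KL}(p'\|\pi)}\Big|\le\sqrt{2+\log\Gamma}\;\mathrm{Hel}(p,p').$$

*Proof.* Let $\varphi(x)=x\log x-x+1$. The function $(2+\log\Gamma)\varphi(x)-x\log^2x$ vanishes at $1$ and has derivative $\log x\cdot\log(\Gamma/x)$. It is therefore nonnegative on $(0,\Gamma]$.

Put $g(u)=\sqrt{\varphi(u^2)}$. For $x=u^2\in(0,\Gamma]\setminus\{1\}$,
$$g'(u)^2=\frac{x\log^2x}{\varphi(x)}\le2+\log\Gamma.$$
Hence $g$ is $\sqrt{2+\log\Gamma}$-Lipschitz on $[0,\sqrt\Gamma]$. Now $\sqrt{\mathrm{KL}(p\|\pi)}$ is the $L^2(\pi)$ norm of $g(\sqrt{p/\pi})$, and likewise for $p'$. The triangle inequality in $L^2(\pi)$ finishes the proof. ∎

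### 4.2 Updates Away from the Boundary

If $A_v\subseteq S$, then $\nu'_U=\nu_U$. Hence $\partial_vF_\nu(S)=\partial_vH(\nu)=-d_v$, which is (a).

Suppose that $B_v\cap S=\emptyset$. Then $A_v\cap N[S]=\emptyset$ as well. Neither of $P_v$ and $\Pi_S$ changes a spin that the other reads or changes, so they commute. By (2) and data processing,
$$F_{\nu'}(S)=\mathrm{KL}(\nu P_v\|\nu\Pi_SP_v)\le\mathrm{KL}(\nu\|\nu\Pi_S)=F_\nu(S).$$
Together with (4), this proves (b).

### 4.3 Updates on the Boundary

Write a configuration on $U$ as $(y,a)$, with $y$ on $U\setminus A_v$ and $a$ on $U\cap A_v$. Define
$$\pi(y,a)=\nu_{U\setminus A_v}(y)\,\mu(a\mid y).$$
The distributions $\nu_U$, $\nu'_U$, and $\pi$ have the same marginal on $y$. Marginal boundedness gives $\mu(a\mid y)\ge b^s$ whenever this probability is positive. Hence $\nu_U,\nu'_U\le b^{-s}\pi$.

Set $\delta=\mathrm{KL}(\nu_U\|\pi)$ and $\delta'=\mathrm{KL}(\nu'_U\|\pi)$. By the chain rule,
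$$\delta=\delta_v(S),\qquad\mathrm{KL}(\nu_U\|\mu_U)-\mathrm{KL}(\nu'_U\|\mu_U)=\delta-\delta'.$$
Using (4), the inequality $H(\nu')\le H(\nu)$, and Lemma 4.1 with $\Gamma=b^{-s}$, we get
$$\partial_vF_\nu(S)\le\delta-\delta'\le2\sqrt\delta\,\big(\sqrt\delta-\sqrt{\delta'}\big)\le2\sqrt{K\delta}\;\mathrm{Hel}(\nu_U,\nu'_U).$$
Finally, $\mathrm{Hel}(\nu_U,\nu'_U)^2\le\mathrm{KL}(\nu'\|\nu)\le d_v$ by (3). This proves (c) and completes the proof of Lemma 3.4. ∎

## 5 Proof of the Lower Bound

We now prove Theorem 2.4. We encode each spin of a low-temperature Ising path by many spins. The encoding speeds up the dynamics by a factor of order $m$ and leaves the correlations unchanged.

### 5.1 The Construction

For $y\in\{\pm1\}^4$, let
$$\chi(y)=\begin{cases}y_1y_3&\text{if }y_1=y_2,\\ y_1y_4&\text{if }y_1\ne y_2.\end{cases}$$
Call a coordinate *pivotal* at $y$ if negating it changes $\chi$, and *free* otherwise. We use three properties.

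1. Negating both $y_3$ and $y_4$ negates $\chi$. Thus each level set has eight points.
2. At every $y$, exactly one of the coordinates $1,2$ and exactly one of $3,4$ is pivotal.
3. Each level set is traversed by a cycle of free flips that uses every coordinate. Indeed, starting from $(1,1,1,1)$, flip coordinates $4,1,3,2,4,1,3,2$ in order. Property 1 gives the other cycle.

Arrange $\ell$ blocks in a row, each consisting of four groups of $m$ vertices with spins $\pm1$. Join two vertices if they lie in the same block or in consecutive blocks. Let $y^i\in\{\pm1\}^4$ list the products of the spins in the four groups of block $i$, and let $\chi_i=\chi(y^i)$ be its *label*. Define
$$\mu(x)\propto\exp\Big(\beta\sum_{i<\ell}\chi_i\chi_{i+1}\Big),\qquad e^{2\beta}=10\ell.$$
Given all other spins, each value of a spin has probability at least $1/(1+e^{4\beta})$. Averaging gives the stated bound on $b$.

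### 5.2 Long-Range Correlation

By Property 1, the labels have the law of the Ising model on a path. Hence $\chi_1$ is uniform and
$$\Pr(\chi_1\ne\chi_\ell)\le\ell/(1+e^{2\beta})<1/10.$$
The law of $(\chi_1,\chi_\ell)$ is therefore within distance $1/10$ of the uniform law on $\{++,--\}$.

An algorithm with fewer than $(\ell-1)/2$ rounds produces independent outputs on the first and last blocks. Its probabilities $p,q$ of $++$ and $--$ then satisfy $\sqrt p+\sqrt q\le1$, by Cauchy–Schwarz. This implies
$$\min\{p,\tfrac12\}+\min\{q,\tfrac12\}\le\tfrac12+\big(1-\tfrac1{\sqrt2}\big)^2<\tfrac35.$$
So the error of the algorithm is at least $2/5-1/10>1/4$.

### 5.3 Fast Mixing

Run the Glauber dynamics in continuous time, with rate one per vertex. By Property 2, each label is redrawn from its conditional Ising law at rate $2m$. When it changes, a uniformly chosen pivotal group is flipped. Each free group is flipped at rate $m/2$. In both cases, flipping a group means negating a uniformly chosen spin in it.

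We couple two copies in three phases. In each block the copies share the clock of rate $2m$, and their new labels are coupled optimally. All other choices are independent unless stated otherwise.

*Labels.* A neighboring label changes the conditional law of an interior label by $\frac12\tanh2\beta$ in total variation, and that of an end label by $\tanh\beta$. Thus the total influence on any label is at most $\tanh2\beta$. The largest probability of disagreement at a label consequently decays at exponential rate at least
$$2m(1-\tanh2\beta)=\Omega(m/\ell^2).$$
All labels agree after time $O((\ell^2/m)\log n)$ with probability at least $23/24$, and they agree from then on.

*Products.* Now the two values of $y^i$ lie on the same cycle from Property 3. In each interval of length $1/m$, with probability bounded below by an absolute constant, the shared clock does not ring and free flips bring the two values together. Once they agree, we flip the same groups of that block at the same times in both copies. All products agree after further time $O((\log n)/m)$ with probability at least $23/24$.

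*Spins.* In a block whose products have been coupled, each group has an even number of disagreements, which we pair up. When the first copy negates an agreeing spin, the second negates the same spin. When it negates a disagreeing spin, the second negates its partner, and both disagreements disappear. Each flip of a group thus multiplies its expected number of disagreements by $1-2/m$.

By Property 3, a given group is flipped in each interval of length $1/m$ with conditional probability at least an absolute constant $c_0>0$. After $j$ intervals, the expected total number of disagreements is at most $n(1-2c_0/m)^j$. So the copies agree after further time $O(\log n)$ with probability at least $23/24$.

The coupling therefore succeeds by time $t=O((\ell^2/m)\log n)$ with probability at least $7/8$. It is Markovian, and its total jump rate is at most $(2m+m+m)\ell=n$. Running it on a Poisson clock of rate $n$ gives a coupling of the discrete-time chains. This clock rings at most $8nt$ times by time $t$ with probability at least $7/8$. Hence $T_{\rm mix}\le8nt$, which completes the proof of Theorem 2.4. ∎

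## 6 Logarithmic Rounds from Path Coupling

### 6.1 Path Coupling Conditions

Here we use a notion of locality whose parameters stay bounded for the flip dynamics at every degree. Let $P$ be a chain on a subset of $Q^V$. It makes the *move* $(A,a)$ if the set of changed vertices is exactly $A\neq\emptyset$ and their new spins are $a$.

- The chain is *$(s,c)$-bounded* if every move has $|A|\le s$ and, from every state, each vertex changes with probability at most $c/n$.
- It has *range $\rho\ge1$* if the set $A$ of every move has diameter at most $\rho$ in $G$, and the probability of $(A,a)$ is determined by the input and the spins within distance $\rho$ of $A$.
- It *contracts a metric $d$ at rate $\kappa>0$* if one step from any states $x,y$ can be coupled so that $\mathbf E\,d(X,Y)\le(1-\kappa/n)\,d(x,y)$.

For a path metric, it suffices to check contraction on neighboring pairs. This is the path coupling condition of Bubley and Dyer [BD97]. Write $\mathrm{Ham}$ for Hamming distance.

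**Theorem 6.1.** *Let $\mu$ be a Gibbs distribution satisfying one of the following conditions.*

- *(i) It is stationary for an $(s,c)$-bounded chain of range $\rho$ on $Q^V$ that contracts $\mathrm{Ham}$ at rate $\kappa$.*
- *(ii) For every pinning $\tau$, some $(s,c)$-bounded chain is reversible with respect to $\mu^\tau$ and contracts, at rate $\kappa$, a metric $d$ with $\mathrm{Ham}\le d\le M\cdot\mathrm{Ham}$. Its state space may be larger than the support of $\mu^\tau$.*

*Then $\mu$ can be sampled within total variation distance $\varepsilon$ in $O(\log(n/\varepsilon))$ rounds. The constant depends only on $s,c,\kappa$, and on $\rho$ or $M$, respectively.*

No marginal bound is needed. Part (i) extends the approach of [FHY21, LY22] to moves on several vertices. Part (ii) passes through coupling independence. Liu, Wang, Yin, and Zhou [LWYZ26] recently used that property, together with a marginal bound, to bound the work needed to sample a single spin.

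### 6.2 Local Simulation

Consider a process that overwrites the spins on $A$ by $a$ at rate $q_x(A,a)$ when in state $x$. Give each move an independent Poisson process of unit intensity in the quadrant $\{(t,z):t,z\ge0\}$, generated by the vertex of $A$ with smallest identifier. At a point $(t,z)$, perform the move if $z$ is below its current rate.

Given positive vertex weights $\omega$, let $\omega(A)=\sum_{u\in A}\omega(u)$ and $W(x,y)=\omega(\{u:x_u\ne y_u\})$.

**Lemma 6.2.** *Let $X,Y$ have rates $q,q'$ and use the same Poisson points. Suppose that $\alpha,\gamma\ge0$ and, for all states $x,y$,*
$$\sum_{(A,a)}\omega(A)\,|q_x(A,a)-q'_y(A,a)|\le\alpha W(x,y)+\gamma.\tag{5}$$
*Then $\mathbf E\,W(X_t,Y_t)\le(W(X_0,Y_0)+\gamma t)\,e^{\alpha t}$.*

*Proof.* A move made by both processes does not increase $W$. The move $(A,a)$ is made by exactly one of them at rate $|q_x(A,a)-q'_y(A,a)|$, and then increases $W$ by at most $\omega(A)$. Apply Grönwall's inequality. ∎

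In both parts below, $X$ is a global process with $X_t$ within distance $\varepsilon/2$ of $\mu$. Each vertex $v$ computes its own local process $Y$ from the same Poisson points, and outputs $Y_t(v)$. By a union bound, it suffices to show that
$$\Pr(X_t(v)\ne Y_t(v))\le\varepsilon/(2n).\tag{6}$$

### 6.3 The Hamming Metric

*Proof of Theorem 6.1(i).* Let $q_x(A,a)$ be $n$ times the probability of the move $(A,a)$, and start $X$ at $x_0$. By contraction, $X_t$ is within distance $ne^{-\kappa t}$ of $\mu$. Take $t=\kappa^{-1}\log(2n/\varepsilon)$.

Let $x,y$ differ only at $u$, and couple one step of the chain so that the expected distance is at most $1$. Let $\mathcal E$ be the event that $u$ changes in either copy, so $\Pr(\mathcal E)\le2c/n$. Outside $\mathcal E$ the new distance is at least $1$. It is at least $2$ if the copies also make different moves, where staying put counts as a move. Hence
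$$\Pr(\text{different moves, and not }\mathcal E)\le\Pr(\mathcal E).$$
The moves therefore differ with probability at most $4c/n$, and so
$$\sum_{(A,a)}|q_x(A,a)-q_y(A,a)|\le8c.$$
Only moves with $A\subseteq\mathrm{Ball}(u,2\rho)$ contribute to this sum.

Vertex $v$ starts $Y$ at $x_0$ and suppresses every move not contained in $\mathrm{Ball}(v,L)$. It can compute $Y_t(v)$ in $O(L+\rho)$ rounds. Take $\omega(u)=e^{-\mathrm{dist}(u,v)/\rho}$. Changing one spin at a time, and then accounting for the suppressed moves, gives (5) with
$$\alpha=8cse^2,\qquad\gamma=cn\,e^{1-L/\rho}.$$
Since $\omega(v)=1$, Lemma 6.2 gives (6) for some $L=O(\log(n/\varepsilon))$. ∎

### 6.4 General Metrics

Assume (ii), and set $C=\max\{1,csM/\kappa\}$ and $\ell=\lceil4C\rceil$. The first step of the next proof, from contraction to coupling independence, is a variant of arguments in [BCC+22, Liu21]. The second is the sphere argument of Chen, Feng, Guo, Zhang, and Zou [CFG+24]. We include both to show that the constants do not depend on the degree.

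**Lemma 6.3.** *Let the pinning $\tau'$ extend $\tau$ by one vertex $u$. For every integer $j\ge0$, some coupling of $\mu^{\tau'}$ and $\mu^\tau$ has at most $C2^{-j}$ expected disagreements at distance greater than $j\ell$ from $u$.*

*Proof.* Let $a=\tau'(u)$, let $P$ be the chain for $\mu^\tau$, and let $f$ be $1$-Lipschitz for $\mathrm{Ham}$. By contraction, $g=\sum_{t\ge0}(P^tf-\mu^\tau f)$ converges and is $(Mn/\kappa)$-Lipschitz for $\mathrm{Ham}$. Since $g-Pg=f-\mu^\tau f$,
$$\mu^\tau_u(a)\,(\mu^{\tau'}f-\mu^\tau f)=\sum_{x:\,x_u=a}\ \sum_y\mu^\tau(x)P(x,y)\,(g(x)-g(y)).$$
The terms with $y_u=a$ cancel by reversibility. The remaining terms sum to at most $\mu^\tau_u(a)\cdot(c/n)\cdot(sMn/\kappa)$. By Kantorovich duality, some coupling has at most $C$ expected disagreements in total. This covers $j=0$.

We proceed by induction on $j$, simultaneously for all pinnings. In the coupling just found, some sphere around $u$ with radius in $\{1,\dots,\ell\}$ has at most $1/4$ expected disagreements. Draw the spins $\eta,\eta'$ on that sphere from this coupling. By the Markov property, the conditional laws beyond the sphere are those of $\mu^{\tau\cup\eta}$ and $\mu^{\tau\cup\eta'}$.

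Suppose that $\eta,\eta'$ differ at $N$ vertices. We pass from one pinning to the other by removing these $N$ pins and then adding their new values. Every intermediate assignment is a pinning. By induction, each of the $2N$ changes costs at most $C2^{-j}$ expected disagreements at distance greater than $(j+1)\ell$ from $u$. Composing the couplings and using $\mathbf E[2N]\le1/2$ completes the induction. ∎

*Proof of Theorem 6.1(ii).* View pinnings as elements of $(Q\cup\{*\})^V$. Let $X$ start from the empty pinning. In state $x$, it gives each unpinned vertex $z$ the spin $a$ at rate $\mu^x_z(a)$. By the chain rule, its final state has law $\mu$. It reaches that state by time $t=\log(2n/\varepsilon)$ with probability at least $1-\varepsilon/2$.

Vertex $v$ runs the process $Y$ with the same rates, starting from the restriction of $x_0$ to $V\setminus\mathrm{Ball}(v,L)$. By the Markov property, it can compute $Y_t(v)$ in $O(L)$ rounds. If $Y_t(v)=*$, it outputs an arbitrary spin.

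Take $\omega(z)=e^{-\mathrm{dist}(z,v)/(2\ell)}$. For $\tau,\tau',u$ as in Lemma 6.3, grouping vertices by their distance from $u$ gives
$$\sum_z\omega(z)\,\|\mu_z^{\tau'}-\mu_z^\tau\|_{\rm TV}\le\omega(u)\Big(1+C\sum_{j\ge0}e^{(j+1)/2}2^{-j}\Big)\le11C\,\omega(u).$$
Thus the left side of (5) is at most $23C\omega(u)$ for the pair $\tau,\tau'$, where we have included the total rate $1$ at $u$ itself. Any two pinnings are joined through their common part by removing and adding pins, with each disagreeing vertex used at most twice. Hence (5) holds with $\alpha=46C$ and $\gamma=0$.

Since $W(X_0,Y_0)\le ne^{-L/(2\ell)}$, Lemma 6.2 gives (6) for some $L=O(C^2\log(n/\varepsilon))$. ∎
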